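\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\stm}[2]{\par\medskip\noindent\textbf{#1.} {\itshape #2}\par\medskip}
\newcommand{\pf}[1]{\par\medskip\noindent\textbf{#1.}}
\newcommand{\done}{\hfill$\Box$\par\medskip}
\journal{arXiv}

\begin{document}

\begin{frontmatter}
\title{Two-sample extended empirical likelihood with finite-sample coverage and accuracy of any order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Wu and Tsao (2013) gave an expansion factor with which the two-sample extended empirical likelihood has coverage error $O(n^{-2})$ for samples of comparable sizes. We construct a data-driven factor with which the confidence region never undercovers, at any sample sizes, if the populations differ by a shift or are both symmetric. For general populations, under moment and Cram\'er conditions, the same region has coverage error $O(n^{-r})$ for any prescribed $r$, uniformly in the populations and in the size of the larger sample.
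\end{abstract}
\end{frontmatter}

\section{Introduction}

Empirical likelihood (Owen, 1988, 1990) gives confidence regions whose shape is determined by the data. For the difference between two means, with sample sizes $m\geq n$, Jing (1995) and Liu et al.\ (2008) reduced its coverage error to $O(n^{-2})$ by a Bartlett correction, and Liu and Yu (2010) did so with an adjusted likelihood. Wu and Tsao (2013) reached this order with an extended empirical likelihood (EEL), which dilates the contours of the original empirical likelihood (OEL) by the method of Tsao and Wu (2013). Tsao and Wu (2014) carried the result over to estimating equations. These EEL theorems assume $m/n=O(1)$ and give no guarantee at a given sample size. Every simulated coverage probability in Wu and Tsao (2013) is below the nominal level.

Randomization tests do give such guarantees when the model has a group invariance (Hoeffding, 1952), and suitable statistics keep them asymptotically valid without it (Romano, 1990; Janssen, 1997; Chung and Romano, 2013, 2016). The closest work in this direction is Fogarty (2021). He permutes a bootstrap $p$-value, which keeps exactness for equal distributions, and shows that each bootstrap iteration improves the order of the error. His higher-order theorems take the required expansions as hypotheses, with sufficient conditions given for a univariate difference of means. They concern fixed populations and proportional sample sizes, and their permutation remainders are bounded in probability only.

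In this paper we obtain a single dilation of the OEL region with three properties. First, its coverage is at least nominal for all $m$ and $n$ if the populations differ by a shift, and also if they are symmetric but otherwise unrelated. The second model contains the multivariate Behrens--Fisher problem. Second, without either assumption its coverage error can be made $O(n^{-r})$ for any prescribed $r$, uniformly over explicit classes of populations and over all $m\geq n$. The fifteen moments assumed by Wu and Tsao allow $O(n^{-6})$ when $m/n$ is bounded, and $O(n^{-3})$ with no restriction on $m$. Third, for $r\geq1$ the expansion factor is $1+O_p(n^{-1})$, as theirs is. Our factor depends on the confidence level, and for the second and third properties we use a stronger Cram\'er condition than the one they state.

The main step is to show that a correction designed for independent sampling also removes every term, up to the same order, from the permutation and sign-change expansions. None of these terms has to be calculated.

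\section{Two-sample empirical likelihood}

Let $X_1,\dots,X_m$ and $Y_1,\dots,Y_n$, $m\geq n$, be independent samples from distributions $F$ and $G$ on $\R^d$, with means $\mu_x,\mu_y$ and covariance matrices $\Sigma_x,\Sigma_y$. Put $N=m+n$, $\theta_0=\mu_y-\mu_x$ and $\hat\theta=\bar Y-\bar X$. Fix $\alpha\in(0,1)$. Let $c$ be the $(1-\alpha)$th quantile and $g$ the density of $\chi^2_d$. The OEL and its confidence region are
\[
l(\theta)=-2\max\Big\{\sum_i\log(mp_i)+\sum_j\log(nq_j):\ \sum_jq_jY_j-\sum_ip_iX_i=\theta\Big\}
\]
and $\Cc=\{\theta:l(\theta)\leq c\}$. Here $p$ and $q$ are probability vectors, and $l(\theta)=+\infty$ if the constraint cannot be met.

Fix an integer $J\geq2$, which will determine the order of accuracy. For a real polynomial $f$ on $\R^d$, let $\|f\|$ be the Euclidean norm of its non-constant coefficients. The asymptotic results use two conditions, with constants $s>2$ and $M>1$.

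\medskip
\noindent{\em C1.} $E|X-\mu_x|^s\leq M$ and $E|Y-\mu_y|^s\leq M$.

\noindent{\em C2.} $|Ee^{if(X-\mu_x)}|\leq1-1/M$ and $|Ee^{if(Y-\mu_y)}|\leq1-1/M$ whenever $f$ has degree at most $J+1$ and $\|f\|\geq M$.
\medskip

\noindent Condition C2 is Cram\'er's condition for the vector of monomials, as in the smooth function model of Bhattacharya and Ghosh (1978). For every $J$ it holds with some $M$ if $F$ and $G$ have nonzero absolutely continuous components. Indeed, the integral of $e^{if}$ over a fixed cube is $O(\|f\|^{-1/(J+1)})$ (Stein and Wainger, 2001, Proposition 2.1), and step functions are dense in $L^1$.

We need a notation for expansions that does not depend on the size of $m/n$. Throughout, $V^{1/2}$ denotes the lower triangular Cholesky factor of a positive definite matrix $V$, and $V^{-1/2}$ its inverse. For multi-indices $\beta$ put
\begin{gather*}
V=\frac{\Sigma_x}m+\frac{\Sigma_y}n,\qquad x=\frac{V^{-1/2}(X-\mu_x)}m,\qquad y=\frac{V^{-1/2}(Y-\mu_y)}n,\\
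a_\beta=mEx^\beta,\qquad b_\beta=nEy^\beta .
\end{gather*}
The {\em profile} $\kappa=\kappa(F,G)$ is the list
\[
n/m,\quad n/N,\quad 1/n,\quad a_\beta,\quad b_\beta\qquad(|\beta|\geq2),
\]
whose entries are given the {\em weights} $0$, $0$, $2$, $|\beta|-2$ and $|\beta|-2$. We use it only for distributions of bounded support. A {\em form of weight $j$} is a polynomial in these entries in which every monomial has total weight $j$. Replacing $(m,n)$ by $(\lambda m,\lambda n)$ multiplies it by $\lambda^{-j/2}$.

Let $\hat V$ and $\hat\kappa$ be the values of $V$ and $\kappa$ at the two empirical distributions. Put $\hat x_i=\hat V^{-1/2}(X_i-\bar X)/m$ and $\hat y_j=\hat V^{-1/2}(Y_j-\bar Y)/n$. Since $\sum\hat x_i\hat x_i^T+\sum\hat y_j\hat y_j^T=I$, these vectors have length at most one, and the entries of $\hat\kappa$ are bounded by $d$. Lemma 1 describes the OEL in this notation. All proofs are in the Appendix.

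\stm{Lemma 1}{Suppose $\hat V$ is nonsingular, and let $\ell(z)=l(\hat\theta+\hat V^{1/2}z)$.

(i) The region $\Cc$ is compact and convex. It contains $\hat\theta+\hat V^{1/2}z$ for $|z|\leq\epsilon_0$, where $\epsilon_0>0$ depends only on $c$.

(ii) There are homogeneous polynomials $\ell_j$ of degree $j+2$ in $z$, whose coefficients are forms of weight $j$, and a constant $C=C(d,J)$ such that
\[
\Big|\ell(z)-|z|^2-\sum_{j=1}^{J-1}\ell_j(z;\hat\kappa)\Big|\leq C\rho^J|z|^{J+2}
\]
whenever $\rho\geq\max_{i,j}(|\hat x_i|,|\hat y_j|,n^{-1/2})$ and $|z|\leq1/(48\rho)$.}

\section{Two-sample extended empirical likelihood with guaranteed coverage}

An EEL is a function $l^*=l\circ h^{-1}$, where
\begin{equation}
h(\theta)=\hat\theta+\gamma(N,l(\theta))(\theta-\hat\theta)\label{map}
\end{equation}
is the composite similarity mapping. The first order factor of Wu and Tsao (2013) is $\gamma(N,l)=1+l/(2N)$, and their Theorem 1 states that $h$ is then a bijection from $\{l<\infty\}$ onto $\R^d$. For a statistic $\hat\gamma\in(0,\infty)$ we take
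\[
\gamma(N,l)=\hat\gamma\,\frac{2N+l}{2N+c}.
\]
Then (\ref{map}) is their mapping followed by a dilation, so $l^*$ is defined on all of $\R^d$. Its confidence region is
\begin{equation}
\Cc^*=\{\theta:l^*(\theta)\leq c\}=\hat\theta+\hat\gamma(\Cc-\hat\theta)=\{\theta:T(\theta)\leq\hat\gamma\},\label{region}
\end{equation}
where $T(\theta)=\inf\{t>0:\theta-\hat\theta\in t(\Cc-\hat\theta)\}$ is finite by Lemma 1. We choose $\hat\gamma$ in two steps.

The first step inverts an Edgeworth expansion, in the manner of Hall (1983) and Withers (1983). Let
\[
\Gamma=1+\Gamma_1(\hat\kappa)+\dots+\Gamma_{J-1}(\hat\kappa),
\]
where $\Gamma_j$ is a form of weight $j$. The probability that $T(\theta_0)\leq\Gamma$ has an expansion $1-\alpha+Q_1+\dots+Q_{J-1}$, in which $Q_j$ is a form of weight $j$. It is produced by the finite algebraic calculation in the proof of Lemma A3. We define, successively for $j=1,\dots,J-1$,
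\begin{equation}
\Gamma_j=-\frac{Q_j}{2cg(c)},\quad\mbox{with $Q_j$ calculated for }\Gamma_j=\dots=\Gamma_{J-1}=0.\label{rec}
\end{equation}
These forms do not depend on the populations. It turns out that $\Gamma_1=0$, and $\Gamma_2$ plays the part of the Bartlett term.

The second step is a calibration by randomization. For two samples ${\bf X},{\bf Y}$, let $D({\bf X},{\bf Y})$ be the value of $T(0)-\Gamma$ computed from them, with $D=0$ if $\hat V$ is singular. For nonsingular $\hat V$,
\begin{equation}
D({\bf X}-u,{\bf Y}-v)=T(v-u)-\Gamma\qquad(u,v\in\R^d).\label{equi}
\end{equation}
Let $i_m=\max(1,\lfloor m/10\rfloor)$. Let $\mathcal B$ be the box of all $(u,v)$ such that each coordinate of $u$ lies between the $i_m$th smallest and the $i_m$th largest value of that coordinate in ${\bf X}$, endpoints included, and likewise for $v$, $i_n$ and ${\bf Y}$. Put
\[
\alpha_0=2d\,[P\{\mathrm{Bin}(m,\tfrac12)<i_m\}+P\{\mathrm{Bin}(n,\tfrac12)<i_n\}].
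\]
Hoeffding's inequality gives $\alpha_0\leq4de^{-0.32n}$. For $d=2$ and $m=n=10$ its value is $1/128$.

Given the data and $(u,v)$, transform the $N$ vectors $X_i-u$, $Y_j-v$ in one of two ways: permute them uniformly at random, or multiply them by independent fair signs. Let $D^*$ be the statistic of the transformed samples, and write $P^*$ for probability given the data. For the two transformations, let $t_{\rm per}(u,v)$ and $t_{\rm sgn}(u,v)$ be the values of
\[
\inf\{t:P^*(D^*\leq t)\geq1-\alpha+\alpha_0\},
\]
with $\inf\emptyset=\infty$. Our expansion factor is
\begin{equation}
\hat\gamma=\max\Big[\frac12,\ \Gamma+\sup_{(u,v)\in\mathcal B}\max\{t_{\rm per}(u,v),t_{\rm sgn}(u,v)\}\Big].\label{factor}
\end{equation}
We set $\hat\gamma=\infty$ if $\hat V$ is singular, and $\Cc^*=\R^d$ if $\hat\gamma=\infty$. The supremum is universally measurable, so coverage probabilities are defined. Maximizing over a preliminary confidence set is the device of Berger and Boos (1994). Here it removes the unknown centres, and it also keeps the shape of the OEL region intact.

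Theorem 1 gives the finite-sample guarantee. It needs neither C1 nor C2. When the means do not exist, $\theta_0$ is the shift or the difference of the centres.

\stm{Theorem 1}{Suppose that either

(a) $Y-\theta_0$ has the same distribution as $X$, or

(b) $X-u_0$ and $Y-v_0$ are each symmetric about the origin, for some $u_0$ and $v_0$ with $v_0-u_0=\theta_0$.

\noindent Then, for all $m$ and $n$, the region defined by (\ref{region}) and (\ref{factor}) satisfies
\[
P(\theta_0\in\Cc^*)\geq1-\alpha .
\]
For any populations, $\Cc^*$ is bounded if $\alpha_0\leq\alpha$, $m\geq2d+1$ and no $d+1$ of the $X_i$ lie in a hyperplane.}

We now drop (a) and (b). Put $\nu=1$ if the sample sizes are restricted to $n\leq m\leq Mn$, and $\nu=2$ if all $m\geq n$ are allowed. Let
\[
r_0=\frac{J(s-2)}{2(s+\nu J)}.
\]
Lemma 2 shows that the sampling distribution of $D$ and all of its randomization distributions have their $(1-\alpha)$th quantiles very close to zero.

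\stm{Lemma 2}{Assume C1 and C2, and let $0<r<r_0$.

(i) The statistic $D=D({\bf X},{\bf Y}-\theta_0)$ satisfies
\begin{equation}
P(D\leq\pm n^{-r})=1-\alpha\pm\{2cg(c)+o(1)\}n^{-r}.\label{pivot}
\end{equation}

(ii) Outside an event of probability $O(n^{-r_0})$, $\hat V$ is nonsingular, $|\Gamma-1|\leq1/4$, and (\ref{pivot}) holds for $P^*(D^*\leq\pm n^{-r})$, for both transformations and all $(u,v)\in\mathcal B\cup\{(\mu_x,\mu_y)\}$.

\noindent The remainders have non-random bounds that do not depend on $F,G,m,u,v$.}

Theorem 2 gives the accuracy of $\Cc^*$. It also shows that the guarantee of Theorem 1 changes the size of the region very little.

\stm{Theorem 2}{Let $0<r<r_0$. There is a constant $C$, depending only on $d,\alpha,J,s,M$ and $r$, such that under C1 and C2
\begin{equation}
|P(\theta_0\in\Cc^*)-(1-\alpha)|\leq Cn^{-r}\label{main}
\end{equation}
and $P(|\hat\gamma-\Gamma|\leq n^{-r})\geq1-Cn^{-r}$. If $r_0>1$, then $\hat\gamma=1+O_p(n^{-1})$.}

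Since $r_0\to(s-2)/(2\nu)$ as $J\to\infty$, a prescribed order $r$ is attained for large $J$ if $s>2r+2$ and $m/n$ is bounded, or if $s>4r+2$ and $m$ is arbitrary. Taking $s=15$ gives the orders quoted in the Introduction. If all moments are finite, every $r<J/2$ is attained. We do not claim that $r_0$ is the best exponent.

Under (a) the coverage can be made exactly nominal if the shape of the region is allowed to change. Let $D_\theta=D({\bf X},{\bf Y}-\theta)$, let $D^*_\theta$ be its value after a random permutation of $({\bf X},{\bf Y}-\theta)$, and let $U_0$ be an independent uniform variable on $(0,1)$. Define
\[
\hat p(\theta)=P^*(D_\theta^*>D_\theta)+U_0P^*(D_\theta^*=D_\theta),\qquad\Cc^\dagger=\{\theta:\hat p(\theta)>\alpha\}.
\]

\stm{Theorem 3}{Under (a), $P(\theta_0\in\Cc^\dagger)=1-\alpha$ for all $m$ and $n$. Under the conditions of Theorem 2, (\ref{main}) holds with $\Cc^\dagger$ in place of $\Cc^*$.}

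\section{Examples}

The following examples show the scope of the results. We have not studied the numerical evaluation of (\ref{factor}), which is much more demanding than that of the first order factor.

\medskip\noindent{\bf Example 1:} $X$ and $Y$ are normal with unrelated covariance matrices. For every $r<J/2$ and all $m\geq n$,
\[
1-\alpha\leq P(\theta_0\in\Cc^*)\leq1-\alpha+Cn^{-r}.
\]
The lower bound holds for all $\Sigma_x$ and $\Sigma_y$. The upper bound is uniform when their eigenvalues lie in a compact subset of $(0,\infty)$.

\medskip\noindent{\bf Example 2:} $X$ has independent $\chi^2_1$ coordinates and $Y$ is standard normal, as in Wu and Tsao (2013). Neither (a) nor (b) holds, but the coverage error is $O(n^{-r})$ for every $r<J/2$, however large $m/n$ may be.

\medskip\noindent{\bf Example 3:} $X$ and $Y$ are discrete. Theorem 1 still applies under (a) or (b), but C2 fails. Adding independent $N(0,\sigma^2I)$ noise to every observation, with any fixed $\sigma>0$, enforces C2 at the price of a larger variance. It preserves $\theta_0$, (a) and (b).

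\medskip\noindent{\bf Example 4:} $Y$ is distributed as $aX$ for a known positive $a\neq1$, and $X$ has an arbitrary density of bounded support. The argument of Bahadur and Savage (1956) shows that no useful region has guaranteed coverage in this model. Translate $X$ by $h/\epsilon$ with probability $\epsilon$. This moves $\theta_0$ by $(a-1)h$ and changes the law of the data by at most $N\epsilon$ in total variation. Letting $\epsilon\to0$, a region with guaranteed coverage must contain each point of $\R^d$ with probability at least $1-\alpha$. So (a) cannot be widened to a location-scale model.

\section*{Appendix: Proofs}

\subsection*{A.1. Finite-sample results}

\pf{Proof of Lemma 1} Define vectors $e_i=(-\hat x_i,m^{-1/2},0)$ and $e_{m+j}=(\hat y_j,0,n^{-1/2})$ in $\R^{d+2}$. Then $\sum e_ie_i^T=I$ and $|e_i|\leq2\rho$. With $w=(mp,nq)$ and $\tilde z=(z,0,0)$,
\[
\ell(z)=\min\Big\{2\sum(w_i-1-\log w_i):\ \sum(w_i-1)e_i=\tilde z\Big\}.
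\]
The Lagrange conditions of this convex problem are $w_i=(1-\lambda^Te_i)^{-1}$ and
\begin{equation}
\lambda=\tilde z-\sum_i\frac{(\lambda^Te_i)^2}{1-\lambda^Te_i}\,e_i.\label{fix}
\end{equation}
On the complex ball $|\lambda|\leq1/(12\rho)$, the derivative of the right side has norm at most $\max_i|(1-\lambda^Te_i)^{-2}-1|\leq1/2$. For complex $|z|<1/(24\rho)$, iteration therefore gives a holomorphic solution with $|\lambda|\leq2|z|$. For real $z$ it is real and gives positive weights, so
\begin{equation}
\ell(z)=\lambda^T\lambda+2\sum_{h\geq3}(1-1/h)\sum_i(\lambda^Te_i)^h.\label{ser}
\end{equation}
The right side is holomorphic in $z$ and bounded by an absolute constant times $|z|^2$. Cauchy's estimates give the remainder bound in (ii).

By (\ref{fix}) and (\ref{ser}), the Taylor coefficients are polynomials in the tensors $\sum_ie_i^{\otimes h}$, $h\geq3$, and each such factor raises the degree in $z$ by $h-2$. The entries of this tensor have weight $h-2$ if $m^{-1/2}$ and $n^{-1/2}$ are given weight one. Changing the sign of either of the last two coordinates of the $e_i$ leaves $\ell$ unchanged. Averaging over these signs removes the odd powers of $m^{-1/2}$ and $n^{-1/2}$. As $1/m=(n/m)(1/n)$, this proves (ii).

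The region $\Cc$ is a linear image of the compact convex set of $(p,q)$ with $\prod mp_i\prod nq_j\geq e^{-c/2}$. The rest of (i) follows from the bound on (\ref{ser}), since $\rho=1$ is always allowed.\done

\pf{Proof of Theorem 1} We may assume $\alpha_0\leq\alpha$. Under (a), let $u_0$ be a vector of coordinatewise medians of $X$ and let $v_0=u_0+\theta_0$. In both cases $u_0$ and $v_0$ are vectors of medians, so a binomial bound at each face of $\mathcal B$ gives $P\{(u_0,v_0)\notin\mathcal B\}\leq\alpha_0$.

The law of ${\bf Z}=({\bf X}-u_0,{\bf Y}-v_0)$ is invariant under permutations in case (a), and under sign changes in case (b). The corresponding quantile $t=t_{\rm per}(u_0,v_0)$ or $t_{\rm sgn}(u_0,v_0)$ is constant on the orbits of ${\bf Z}$. Averaging over the group gives
\[
P\{D({\bf Z})\leq t\}=E\,P^*(D^*\leq t)\geq1-\alpha+\alpha_0.
\]
If $D({\bf Z})\leq t$ and $(u_0,v_0)\in\mathcal B$, then $\theta_0\in\Cc^*$ by (\ref{equi}) and (\ref{factor}). This proves the inequality.

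If $m\geq2d+1$, then after any transformation one of the samples contains $d+1$ of the $X_i$, up to a common translation and sign. These points are affinely independent, so the least eigenvalue of the transformed $\hat V$ is bounded below uniformly in $(u,v)$. The transformed data are bounded for $(u,v)\in\mathcal B$. Since $T(0)\leq|\hat V^{-1/2}\hat\theta|/\epsilon_0$ and $\Gamma$ is bounded, the values of $D^*$ are uniformly bounded, and $\hat\gamma<\infty$.\done

\subsection*{A.2. One expansion for three sampling schemes}

A {\em scheme} generates two samples from a pair $(F,G)$ with zero means in one of the following ways.
\begin{itemize}
\item[(iid)] Independent sampling from $F$ and $G$.
\item[(sgn)] Independent fair signs are attached to two fixed lists of lengths $m$ and $n$. Here $F$ and $G$ are the symmetrized empirical distributions of the lists.
\item[(per)] A fixed list of length $N$ with mean zero is randomly permuted and split. Here $F=G$ is its empirical distribution.
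\end{itemize}
Fix $K>1$ and $0<\delta\leq1/2$, and put $\tau=n^{-\delta}$. Polynomials $f$ always have degree at most $J+1$. A scheme is {\em regular} if a vector $Z$ with either law $F$ or $G$ satisfies
\begin{gather*}
E|Z|^2\leq K,\qquad|Z|\leq K\tau\sqrt n,\\
|Ee^{if(Z)}|\leq1-1/K\quad\mbox{for }K\leq\|f\|\leq e^{\sqrt n}.
\end{gather*}

In this subsection the $\Gamma_j$ are arbitrary forms of weight $j$. Put $L=n^\epsilon$. The letter $k$ denotes exponents depending only on $d$ and $J$. We take $\epsilon>0$ so small that $\tau L^k\to0$ for the finitely many $k$ that occur, and we take $n$ large. Other constants may depend on $d,J,\alpha,K,\delta,\epsilon$ and the $\Gamma_j$, but not on $m,n,F,G$. A quantity is {\em negligible} if it is $O(n^{-a})$ for every $a$.

Repeated use of $1-|Ee^{2if}|^2\leq4(1-|Ee^{if}|^2)$ shows that in a regular scheme
\begin{equation}
1-|Ee^{if(Z)}|\geq C^{-1}\min(1,\|f\|^2)\qquad\mbox{for }\|f\|\leq e^{\sqrt n}.\label{cr}
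\end{equation}
Applying this to small linear $f$ shows that the eigenvalues of $\Sigma_x$, $\Sigma_y$ and $nV$ lie in $[1/C,C]$. Hence $|x|,|y|\leq C\tau$. As $mE|x|^2+nE|y|^2=d$, every fixed form of weight $j$ is $O(\tau^j)$.

For any two samples put $x_i=V^{-1/2}X_i/m$ and $y_j=V^{-1/2}Y_j/n$. Define the {\em fluctuations}
\[
A_\beta=\sum_ix_i^\beta-a_\beta,\qquad B_\beta=\sum_jy_j^\beta-b_\beta,\qquad1\leq|\beta|\leq J+1,
\]
and give them weight $|\beta|-1$. Note that $a_\beta=b_\beta=0$ for $|\beta|=1$. Let $U$ be the vector of all $\tau^{1-|\beta|}A_\beta$ and $\tau^{1-|\beta|}B_\beta$, and let $W=\sum y_j-\sum x_i$. Lemma A1 is a signed root expansion of the kind used by DiCiccio et al.\ (1991).

\stm{Lemma A1}{There is a vector $R=W+R_1+\dots+R_{J-1}$, where $R_j$ is a polynomial of weight $j$ in $\kappa$ and the fluctuations, with the following property. Let $(F,G)$ belong to a regular scheme, and take any samples with $\max(|x_i|,|y_j|)=O(\tau)$ and $|U|\leq2L$. Then $\hat V$ is nonsingular, $\Gamma=1+O(\tau L^k)$, and for $|t|\leq1/4$
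\begin{equation}
D\leq t\iff|R|^2\leq c(1+t)^2+O\{(\tau^J+|t|\tau)L^k\}.\label{root}
\end{equation}
Moreover, $R_j+\Gamma_j(\kappa)W$ does not depend on $\Gamma_j,\dots,\Gamma_{J-1}$. For $j=1$ it is a homogeneous quadratic in the fluctuations.}

\pf{Proof} The matrix
\[
\Delta=\sum(x_i-\bar x)(x_i-\bar x)^T+\sum(y_j-\bar y)(y_j-\bar y)^T-I
\]
is a sum of second-order fluctuations, of weight one, and of $-m\bar x\bar x^T-n\bar y\bar y^T$, of weight two. Thus $\Delta=O(\tau L^k)$. With $H=(I+\Delta)^{-1/2}$, uniqueness of Cholesky factors gives $\hat V^{-1/2}=HV^{-1/2}$. Hence $\hat x_i=H(x_i-\bar x)$ and $\hat y_j=H(y_j-\bar y)$.

Now $H$ is analytic in $\Delta$ near zero, and $\bar x$ and $\bar y$ have weight two. By the binomial theorem, each entry of $\hat\kappa$ equals the same entry of $\kappa$ plus a series of terms of higher weight. Each monomial of weight $j$ that we retain is $O(\tau^jL^k)$, and discarding the weights $\geq J$ costs $O(\tau^JL^k)$ by Taylor's theorem. In particular $\Gamma=1+O(\tau L^k)$.

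Put $z=-HW/\Gamma$. Lemma 1 and Euler's identity give $\ell(z)=W^T\Omega W+O(\tau^JL^k)$, where
\[
\Omega=\Gamma^{-2}H^T\Big\{I+\sum_{j=1}^{J-1}\frac{\nabla^2\ell_j(z;\hat\kappa)}{(j+1)(j+2)}\Big\}H.
\]
All terms of $\Omega-I$ have positive weight. Expand the symmetric square root of $\Omega$ by the binomial series, multiply by $W$, and discard the weights $\geq J$. This defines $R$, and $\ell(z)=|R|^2+O(\tau^JL^k)$. The last two assertions of the lemma can be read from the formula for $\Omega$.

Finally, $D\leq t$ is equivalent to $\ell(\varrho z)\leq c$, with $\varrho=\Gamma/(\Gamma+t)$. Lemma 1 gives $\varrho^{-2}\ell(\varrho z)=\ell(z)+O\{(\tau^J+|t|\tau)L^k\}$. Since $\varrho^{-2}=(1+t)^2+O(|t|\tau L^k)$, (\ref{root}) follows.\done

In scheme (per) we have $A_\beta=-(n/m)^{|\beta|}B_\beta$. When studying the law of $R$ in that scheme we make this substitution, which preserves weights, and keep only the $B_\beta$ in $U$. Then $W=(N/m)\sum y_j$.

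In all schemes $EU=0$. Let $\Phi(\zeta)=Ee^{\zeta^TU}$. For $\xi\in\R^d$, let $\zeta_\xi$ be the coefficient vector of $i\xi^TW$ as a linear function of $U$. The next proof bounds cumulants through a zero-free region, a known method (see Lebowitz et al., 2016). It also uses the conditioning formula of Erd\H os and R\'enyi (1959).

\stm{Lemma A2}{The following hold in a regular scheme.

(i) Each moment of $U$ is bounded, and $P(|U|>L)$ is negligible.

(ii) For complex $\zeta=O(L)$, $\log\Phi(\zeta)=\Psi_0(\zeta)+\dots+\Psi_{J-1}(\zeta)+O(\tau^JL^k)$, where the $\Psi_j$ are polynomials of degree at most $J+1$. The coefficient in $\Psi_j$ that corresponds to a product of fluctuations of total weight $w$ is $\tau^{-w}$ times a form of weight $w+j$. These forms depend only on the type of scheme. Further, $\Psi_0$ is a homogeneous quadratic, $\Psi_1$ is a homogeneous cubic, and $\Psi_0(\zeta_\xi)=-|\xi|^2/2$.

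(iii) Let $\omega$ be real, and let $\omega_1$ be its block corresponding to $\sum y_j$. Then $\Phi(i\omega)$ is uniformly negligible for $|\omega|\leq n^{J+1}$ and $|\omega_1|\geq L/2$.}

\pf{Proof} We can write $\zeta^TU$ as $\sum f_1(x_i)+\sum f_2(y_j)$ minus its mean, where $|f_1(x)|\leq C|\zeta||x|$ and $|f_2(y)|\leq C|\zeta||y|$ on the supports. In scheme (per), $f_1=0$. On a ball $|\zeta|\leq1/(C\tau)$ all these values have modulus at most $1/2$, so their exponentials have positive real parts.

It follows that $\Phi$ has no zero on this ball. In (iid) and (sgn) this is immediate from independence. In (per), $\Phi$ is a nonzero multiple of the $n$th elementary symmetric function of $N$ numbers $w_i$ with positive real parts. That function is a multiple of the $(N-n)$th derivative of $\prod(t+w_i)$ at $t=0$, which is nonzero by the Gauss--Lucas theorem.

On the same ball, $|\Phi(\zeta)|\leq\Phi(\mathrm{Re}\,\zeta)\leq e^{C|\zeta|^2}$. For independent summands this follows from $Ee^Z\leq\exp(EZ^2)$ for centred $|Z|\leq1$. In (per), Maclaurin's inequality bounds $\Phi(\mathrm{Re}\,\zeta)$ by its value for sampling with replacement. This proves (i). The Borel--Carath\'eodory inequality, applied on complex lines, gives $|\log\Phi|\leq C\tau^{-2}$ on the ball of half the radius. By Cauchy's estimates, for $\zeta=O(L)$ the Taylor polynomial of $\log\Phi$ of degree $J+1$ has remainder $O(\tau^J|\zeta|^{J+2})$.

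To prove (ii), consider a joint cumulant of $h\geq2$ fluctuations with indices $\beta_1,\dots,\beta_h$, and put $\sigma=\sum|\beta_i|$. Their total weight is $\sigma-h$. We claim that, up to $O(\tau^{\sigma+J})$, the cumulant is a finite sum of forms of weights $\sigma-2,\sigma,\sigma+2,\dots$. These contribute to $\Psi_{h-2},\Psi_h,\dots$, which gives the stated structure.

Write $\beta_S=\sum_{i\in S}\beta_i$, and let $\mathcal P$ range over the partitions of $\{1,\dots,h\}$. In (iid) and (sgn), cumulants that mix the two samples vanish. In (iid) the cumulant of the $A_{\beta_i}$ is
\[
m\sum_{\mathcal P}(-1)^{|\mathcal P|-1}(|\mathcal P|-1)!\prod_{S\in\mathcal P}(a_{\beta_S}/m).
\]
In (sgn) it is $a_{\beta_1+\dots+\beta_h}$ times the $h$th cumulant of a fair sign if all $|\beta_i|$ are odd, and zero otherwise. Both are forms of weight $\sigma-2$, and the $B_\beta$ are treated alike.

In (per), any $j$ given items all fall in the second sample with probability $n(n-1)\cdots(n-j+1)/\{N(N-1)\cdots(N-j+1)\}$. Sums over distinct items can be expressed through unrestricted sums. So the cumulant equals
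\[
\sum_{\mathcal P}c_{\mathcal P}(n,N)\prod_{S\in\mathcal P}Ey^{\beta_S},
\]
where $c_{\mathcal P}$ is a universal polynomial in $n$ of degree at most $h$, whose coefficients are power series in $1/N$ converging for $N>h$. Write $n^iN^{-j}=n^{i-j}(n/N)^j$ and group the terms. The cumulant becomes $\sum_{e\leq h}n^eC_e$, where $C_e$ is a polynomial in $n/N$ and the moments $Ey^{\beta_S}$.

Now repeat each $y$-value in the list $\lambda$ times, without rescaling it, and sample $\lambda n$ of the $\lambda N$ items. This does not change the $C_e$. By the argument above, the moment generating function is zero-free and bounded by $e^{O(\lambda)}$ on a fixed ball. Hence the cumulant $\sum(\lambda n)^eC_e$ is $O(\lambda)$, which forces $C_e=0$ for $e\geq2$. For $e\leq1$, $n^eC_e$ is a form of weight $\sigma-2e$, because $Ey^\beta=b_\beta/n$. The terms with $e\leq-J$ sum to $O(n^{-J}\tau^\sigma)$. This proves the claim.

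The covariance matrix of $W$ is $I$ in (iid) and (sgn). In (per) it is $\{N/(N-1)\}I$, whose part of weight zero is $I$. This completes (ii).

For (iii), the part of $\omega^TU$ that involves the second sample is $\sum f(Y_j)$ plus a constant. The polynomial $f$ has linear coefficient $(V^{-1/2})^T\omega_1/n$, of norm at least $L/(C\sqrt n)$, and $\|f\|$ is at most a power of $n$. By (\ref{cr}), $1-|E_Ge^{if}|\geq L^2/(Cn)$. In (iid) this gives $|\Phi(i\omega)|\leq e^{-L^2/C}$.

In (sgn), let $f_o$ be the odd part of $f$, which has the same linear coefficient. Then
\[
|\Phi(i\omega)|\leq\prod_j|\cos f_o(Y_j)|\leq\exp\{-n(1-E_G\cos2f_o)/4\}\leq e^{-L^2/C}.
\]

In (per), select the items $Z_1,\dots,Z_N$ independently with probability $p=n/N$, and condition on selecting exactly $n$. This event has probability at least $1/(C\sqrt n)$, since $n$ is the mode of a binomial law with variance at most $n$. Fourier inversion in the number selected gives
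\begin{align*}
|\Phi(i\omega)|&\leq C\sqrt n\,\sup_{\psi\in\R}\prod_{j=1}^N\big|1-p+pe^{i\{f(Z_j)+\psi\}}\big|\\
&\leq C\sqrt n\exp\{-Np(1-p)(1-|E_Ge^{if}|)\}.
\end{align*}
Since $Np(1-p)\geq n/2$, this is negligible.\done

The next lemma allows a small perturbation of the samples, which will absorb the effect of truncation.

\stm{Lemma A3}{For each type of scheme there are forms $Q_j$ of weight $j$, not depending on $K$, $\delta$ or $\epsilon$, with the following property. Let $({\bf X},{\bf Y})$ come from a regular scheme. Let $({\bf X}',{\bf Y}')$ be samples such that, with probability $1-O(\tau^J)$,
\begin{equation}
\frac{\sqrt n}m\sum_i|X_i'-X_i|+\frac1{\sqrt n}\sum_j|Y_j'-Y_j|\leq C\tau^J.\label{close}
\end{equation}
Then, uniformly in $|t|\leq1/4$,
\begin{multline}
P\{D({\bf X}',{\bf Y}')\leq t\}=P\{\chi^2_d\leq c(1+t)^2\}+\sum_{j=1}^{J-1}Q_j(\kappa)\\
+O\{(\tau^J+|t|\tau)L^k\}.\label{edge}
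\end{multline}
With probability $1-O(\tau^J)$, the primed samples have nonsingular $\hat V$ and $|\Gamma-1|\leq1/4$. Moreover, $Q_j(\kappa)-2cg(c)\Gamma_j(\kappa)$ does not depend on $\Gamma_j,\dots,\Gamma_{J-1}$, and it is zero for $j=1$.}

\pf{Proof} We first expand the characteristic function of $R$ for the unprimed samples.

{\em Step 1: $|\xi|\leq L$.} The vector $R-W$ is a polynomial in $U$ with coefficients $O(\tau)$. By Lemma A2(i),
\[
Ee^{i\xi^TR}=\sum_{h<J}\frac1{h!}E\big[e^{i\xi^TW}\{i\xi^T(R-W)\}^h\big]+O(\tau^JL^k).
\]
The expectations on the right are linear combinations of derivatives of $\Phi$ at $\zeta_\xi$. On the polydisc of radius $1/L$ about $\zeta_\xi$ we have $\Psi_0=-|\xi|^2/2+O(1)$, so Lemma A2(ii) gives
\[
\Phi=e^{\Psi_0}\sum_{h<J}(\Psi_1+\dots+\Psi_{J-1})^h/h!+O(\tau^JL^k).
\]
By Cauchy's estimates this may be differentiated at $\zeta_\xi$, at the price of a larger $k$. The powers of $\tau$ used to normalize $U$ cancel. Sorting the terms by weight gives
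\begin{equation}
Ee^{i\xi^TR}=e^{-|\xi|^2/2}\Big\{1+\sum_{j=1}^{J-1}P_j(i\xi;\kappa)\Big\}+O(\tau^JL^k),\label{cf}
\end{equation}
where $P_j$ is a polynomial whose coefficients are forms of weight $j$. By Lemma A1, $P_j-\Gamma_j(\kappa)|\xi|^2$ does not depend on $\Gamma_j,\dots,\Gamma_{J-1}$. For $j=1$ it is odd in $\xi$, since $\Psi_1$ is cubic and $R_1+\Gamma_1W$ is quadratic.

{\em Step 2: $L\leq|\xi|\leq n^J$.} Let $\chi$ be a smooth cutoff equal to one on the unit ball and zero outside the ball of radius two. Put $\phi(u)=\chi(u/L)e^{i\xi^TR(u)}$. Up to a negligible error,
\[
Ee^{i\xi^TR}=E\phi(U)=\int\hat\phi(\omega)\Phi(i\omega)\,d\omega,
\]
where $\hat\phi$ is the suitably normalized Fourier transform, and $|\hat\phi|\leq CL^k$. On the support of $\phi$, all derivatives of $R-W$ are $O(\tau L^k)$. We split the integral into three parts.

For $|\omega|>n^{J+1}$, integration by parts gives $|\hat\phi(\omega)|\leq C_hL^k(n^J/|\omega|)^h$ for every $h$. This part is negligible.

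For $|\omega|\leq n^{J+1}$ and $|\omega_1|\leq|\xi|/2$, differentiate the phase $\xi^TR(u)-\omega^Tu$ in the direction $\xi/|\xi|$ of the block $\sum y_j$. The first derivative is at least $|\xi|/4$, and the higher ones are $O(|\xi|)$. Repeated integration by parts gives $|\hat\phi(\omega)|\leq C_hL^k|\xi|^{-h}$ for every $h$. Since $|\xi|\geq n^\epsilon$ and the range has polynomial volume, this part is negligible.

The remaining part is negligible by Lemma A2(iii). Hence $Ee^{i\xi^TR}$ is uniformly negligible for $L\leq|\xi|\leq n^J$.

{\em Step 3: inversion.} Let $Z$ be an independent standard normal vector. The characteristic function of $\tau^JZ$ is $1+O(\tau^{2J}L^2)$ for $|\xi|\leq L$, and its integral over $|\xi|>n^J$ is negligible. By Steps 1 and 2, the density of $R+\tau^JZ$ differs uniformly by $O(\tau^JL^k)$ from the inverse Fourier transform of the main term of (\ref{cf}).

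Define $Q_j$ as the integral over $\{|z|^2\leq c\}$ of the inverse transform of $e^{-|\xi|^2/2}P_j(i\xi;\kappa)$. Integrate the density over the balls of radii $\sqrt{c'}\pm\tau^JL$. Since $P(|Z|>L)$ is negligible, we obtain
\begin{equation}
P(|R|^2\leq c')=P(\chi^2_d\leq c')+\sum_{j=1}^{J-1}Q_j(\kappa)+O(\tau^JL^k+\tau|c'-c|)\label{ball}
\end{equation}
for $c/2\leq c'\leq2c$.

The function $|\xi|^2e^{-|\xi|^2/2}$ is the derivative at $a=0$ of the characteristic function of $(1-a)Z$. So $\Gamma_j$ contributes $2cg(c)\Gamma_j$ to $Q_j$. Odd polynomials contribute nothing. This proves the last assertion of the lemma.

Finally, suppose that $|U|\leq L$ and that (\ref{close}) holds, where $U$ again contains all the fluctuations. Then $\sum|x_i'-x_i|+\sum|y_j'-y_j|=O(\tau^J)$. The function $\tau^{1-|\beta|}x^\beta$ has a bounded Lipschitz constant on $|x|\leq C\tau$, so $U'-U=O(\tau^J)$. Thus Lemma A1 applies to the primed samples, and $|R(U')|^2=|R(U)|^2+O(\tau^JL^k)$. Now (\ref{edge}) follows from (\ref{root}) and (\ref{ball}).\done

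From now on the $\Gamma_j$ are given by (\ref{rec}), with the forms $Q_j$ of scheme (iid). By Lemma A3, $\Gamma_1=0$, and for this choice
\begin{equation}
Q_1(\kappa)=\dots=Q_{J-1}(\kappa)=0\quad\mbox{in scheme (iid).}\label{iid}
\end{equation}

\subsection*{A.3. The randomization expansions vanish}

We first check that the schemes generated by the data are regular. The net argument is familiar from bootstrap theory (Hall, 1992).

\stm{Lemma A4}{Let $F$ and $G$ have zero means and satisfy C1 and C2. If $\delta<1/2$, put $\Lambda=\tau\sqrt n$. If $\delta=1/2$, assume that both supports lie in a ball of fixed radius $\Lambda$ about the origin. Write $X^\circ=X1(|X|\leq\Lambda)$, and similarly $Y^\circ$. There are constants $K$ and $K_1$ such that the following hold for large $n$.

(i) Independent sampling of $X^\circ-EX^\circ$ and $Y^\circ-EY^\circ$ is regular.

(ii) Outside an event of negligible probability, $\mathcal B\subset\{|u|,|v|\leq K_1\}$, and for all $|u|,|v|\leq K_1$ the schemes (sgn) and (per) built on $({\bf X}^\circ-u,{\bf Y}^\circ-v)$ are regular. For (per), the pooled list is first centred.}

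\pf{Proof} For large $n$ and $\|f\|\geq M$,
\[
|Ee^{if(X^\circ)}|\leq1-1/M+2P(|X|>\Lambda)\leq1-3/(4M).
\]
Translating the argument of $f$ by a bounded vector changes $\|f\|$ by at most a bounded factor. The same holds for $Y^\circ$, and (i) follows.

For (ii) we treat the first sample, the second being alike. Polynomials with no constant term and $M\leq\|f\|\leq e^{2\sqrt n}$ have a net of mesh $n^{-J-1}$ with $e^{O(\sqrt n)}$ points. For $|z|\leq\Lambda$, the map $f\mapsto e^{if(z)}$ has Lipschitz constant $O(n^{(J+1)/2})$. Hoeffding's inequality on the net shows that, outside an event of probability $O(e^{-n/C})$,
\begin{equation}
\Big|m^{-1}\sum_je^{if(X_j^\circ)}\Big|\leq1-1/(2M)\quad\mbox{for }M\leq\|f\|\leq e^{2\sqrt n}.\label{emp}
\end{equation}

Next, $E\exp(|X^\circ|^2/\Lambda^2)\leq1+2E|X|^2/\Lambda^2$. Hence $m^{-1}\sum|X_i^\circ|^2\leq2E|X|^2+1$, except with the negligible probability $e^{-m/\Lambda^2}$.

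Choose $K_1$ with $P(|X|>K_1/\sqrt d)\leq1/50$. By Hoeffding's inequality, fewer than $i_m$ observations exceed $K_1/\sqrt d$ in norm, except with negligible probability. This bounds $\mathcal B$.

On these events the second moments and the supports satisfy the definition of regularity, and the pooled mean is bounded. Each distribution in the schemes of (ii) is a mixture that gives weight at least $1/2$ to a bounded translate of the empirical distribution of ${\bf X}^\circ$ or ${\bf Y}^\circ$. For (per) this uses $m\geq N/2$. So (\ref{emp}) gives the remaining condition, with bound $1-1/(4M)$.\done

Call $(F,G)$ {\em admissible} if both distributions have bounded support, zero mean and nonsingular covariance, and if in addition both are symmetric (for scheme (sgn)) or $F=G$ (for scheme (per)). The pair of a regular scheme is admissible. The next argument is an asymptotic analogue of the completeness argument of Lehmann and Stein (1949).

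\stm{Lemma A5}{In schemes (sgn) and (per), $Q_j(\kappa(F,G))=0$ for all $1\leq j<J$, all $m\geq n$ and all admissible $(F,G)$.}

\pf{Proof} Fix one of the two types, and suppose the assertion holds for all indices below $j$. Fix sizes $(m_0,n_0)$ and an admissible pair. Convolution with the uniform law on a small centred ball preserves admissibility, and $Q_j$ is continuous in the moments. So we may assume that $F$ and $G$ have densities. Then C1 and C2 hold for some $M$.

Draw independent samples of sizes $(m,n)=(\lambda m_0,\lambda n_0)$, take $\delta=1/2$, and let the integer $\lambda$ tend to infinity. By (\ref{edge}) and (\ref{iid}),
\[
P(D\leq0)=1-\alpha+O(\lambda^{-J/2}L^k).
\]
Apply the random transformation to these data, with $u=v=0$. By Lemma A4 the resulting scheme is regular on an event $\mathcal E$ whose complement has negligible probability. Centring the pooled list does not change $D^*$, by (\ref{equi}).

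Let $\kappa_\lambda$ be the profile of the pair of this scheme, calculated with the sizes $(m_0,n_0)$. On $\mathcal E$, (\ref{edge}) and the induction hypothesis give
\[
P^*(D^*\leq0)=1-\alpha+\sum_{i=j}^{J-1}\lambda^{-i/2}Q_i(\kappa_\lambda)+O(\lambda^{-J/2}L^k).
\]
The transformation preserves the law of the data, so $EP^*(D^*\leq0)=P(D\leq0)$. Take expectations and multiply by $\lambda^{j/2}$. The entries of $\kappa_\lambda$ that occur are bounded on $\mathcal E$, so $E\{Q_j(\kappa_\lambda)1_{\mathcal E}\}\to0$. By the law of large numbers, these entries converge in probability to those of $\kappa(F,G)$ at sizes $(m_0,n_0)$. Bounded convergence gives $Q_j(\kappa(F,G))=0$.\done

\subsection*{A.4. Coverage accuracy}

\pf{Proof of Lemma 2} By translation we may assume $\mu_x=\mu_y=0$. Take $\delta=r_0/J<1/2$ and $\Lambda=\tau\sqrt n$. Then $\tau^J=n^{-r_0}$ and $n\Lambda^{-s}=\tau^{\nu J}$. Put
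\[
\Xi=\frac{\sqrt n}m\sum_i|X_i|1(|X_i|>\Lambda).
\]
By C1, each of $E\Xi$, $\sqrt n|EX^\circ|$ and $\sqrt n|EY^\circ|$ is at most $M\sqrt n\Lambda^{1-s}=M\tau^{1+\nu J}$.

Let $\mathcal E_1$ be the event that $\Xi\leq\tau^{J+1}$ and $\max|Y_j|\leq\Lambda$. The second requirement fails with probability at most $M\tau^{\nu J}$. If $\nu=2$, the first fails with probability at most $M\tau^J$ by Markov's inequality. If $\nu=1$, it fails with probability at most $mM\Lambda^{-s}\leq M^2\tau^J$. Hence $P(\mathcal E_1)=1-O(\tau^J)$.

On $\mathcal E_1$, the data and their centred truncations satisfy (\ref{close}). Lemma A4(i), Lemma A3 and (\ref{iid}) give
\begin{equation}
P(D\leq t)=P\{\chi^2_d\leq c(1+t)^2\}+O\{(\tau^J+|t|\tau)L^k\},\label{final}
\end{equation}
together with the assertions about $\hat V$ and $\Gamma$. Take $t=\pm n^{-r}$, and take $\epsilon$ so small that $\tau^JL^k=o(n^{-r})$. This proves (i).

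Now fix data in $\mathcal E_1$ for which Lemma A4(ii) holds, and fix $|u|,|v|\leq K_1$. Apply the same random transformation to $({\bf X}-u,{\bf Y}-v)$ and to $({\bf X}^\circ-u,{\bf Y}^\circ-v)$. For permutations, subtract the pooled mean of the second pair from both.

For sign changes, the left side of (\ref{close}) equals $\Xi$. For permutations it equals $\Xi$ unless some $X_i$ with $|X_i|>\Lambda$ is moved to the second sample. There are at most $m\Xi/(\sqrt n\Lambda)\leq m\tau^J/n$ such observations, and each is moved with probability $n/N$. So the exception has conditional probability at most $\tau^J$.

Lemmas A3 and A5 now give (\ref{final}) for $P^*(D^*\leq t)$, with constants that do not depend on the data or on $(u,v)$. This proves (ii).\done

\pf{Proof of Theorem 2} It suffices to consider large $n$. On the event of Lemma 2(ii), since $\alpha_0$ is exponentially small,
\begin{equation}
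P^*(D^*\leq-n^{-r})<1-\alpha,\qquad P^*(D^*\leq n^{-r})>1-\alpha+\alpha_0.\label{sand}
\end{equation}
So all the quantiles in (\ref{factor}) lie in $[-n^{-r},n^{-r}]$, and $|\hat\gamma-\Gamma|\leq n^{-r}$. On this event, with $D=T(\theta_0)-\Gamma$,
\begin{equation}
D\leq-n^{-r}\ \Longrightarrow\ \theta_0\in\Cc^*\ \Longrightarrow\ D\leq n^{-r}.\label{imp}
\end{equation}
Lemma 2(i) now gives (\ref{main}).

If $r_0>1$, then $s>4$. Since $\hat V^{-1/2}=O_p(\sqrt n)$, we have $\sum|\hat x_i|^h+\sum|\hat y_j|^h=O_p(n^{1-h/2})$ for $h=3,4$. As $|\hat x_i|,|\hat y_j|\leq1$, the entries of $\hat\kappa$ of weight one are $O_p(n^{-1/2})$, and those of higher weight are $O_p(n^{-1})$. Because $\Gamma_1=0$, it follows that $\Gamma=1+O_p(n^{-1})$. Taking $r=1$ above gives the same for $\hat\gamma$.\done

\pf{Proof of Theorem 3} Under (a), given the unordered pooled sample $({\bf X},{\bf Y}-\theta_0)$, the statistic $D_{\theta_0}$ has its permutation distribution. Hence $\hat p(\theta_0)$ is uniform on $(0,1)$, and the coverage is exactly $1-\alpha$.

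In general, on the event of Lemma 2(ii), (\ref{sand}) holds at $(u,v)=(\mu_x,\mu_y)$. So $D\leq-n^{-r}$ implies $\hat p(\theta_0)>\alpha$, and $D>n^{-r}$ implies $\hat p(\theta_0)<\alpha$. Thus (\ref{imp}) holds for $\Cc^\dagger$, and Lemma 2(i) completes the proof.\done

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Bahadur, R.R., Savage, L.J. (1956). The nonexistence of certain statistical procedures in nonparametric problems. {\em Ann. Math. Statist.} 27, 1115--1122.

Berger, R.L., Boos, D.D. (1994). P values maximized over a confidence set for the nuisance parameter. {\em J. Amer. Statist. Assoc.} 89, 1012--1016.

Bhattacharya, R.N., Ghosh, J.K. (1978). On the validity of the formal Edgeworth expansion. {\em Ann. Statist.} 6, 434--451.

Chung, E., Romano, J.P. (2013). Exact and asymptotically robust permutation tests. {\em Ann. Statist.} 41, 484--507.

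Chung, E., Romano, J.P. (2016). Multivariate and multiple permutation tests. {\em J. Econometrics} 193, 76--91.

DiCiccio, T., Hall, P., Romano, J. (1991). Empirical likelihood is Bartlett-correctable. {\em Ann. Statist.} 19, 1053--1061.

Erd\H os, P., R\'enyi, A. (1959). On the central limit theorem for samples from a finite population. {\em Publ. Math. Inst. Hungar. Acad. Sci.} 4, 49--61.

Fogarty, C.B. (2021). Prepivoted permutation tests. arXiv:2102.04423.

Hall, P. (1983). Inverting an Edgeworth expansion. {\em Ann. Statist.} 11, 569--576.

Hall, P. (1992). {\em The Bootstrap and Edgeworth Expansion.} Springer, New York.

Hoeffding, W. (1952). The large-sample power of tests based on permutations of observations. {\em Ann. Math. Statist.} 23, 169--192.

Janssen, A. (1997). Studentized permutation tests for non-i.i.d.\ hypotheses and the generalized Behrens--Fisher problem. {\em Statist. Probab. Lett.} 36, 9--21.

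Jing, B.-Y. (1995). Two-sample empirical likelihood method. {\em Statist. Probab. Lett.} 24, 315--319.

Lebowitz, J.L., Pittel, B., Ruelle, D., Speer, E.R. (2016). Central limit theorems, Lee--Yang zeros, and graph-counting polynomials. {\em J. Combin. Theory Ser. A} 141, 147--183.

Lehmann, E.L., Stein, C. (1949). On the theory of some non-parametric hypotheses. {\em Ann. Math. Statist.} 20, 28--45.

Liu, Y., Yu, C.W. (2010). Bartlett correctable two-sample adjusted empirical likelihood. {\em J. Multivariate Anal.} 101, 1701--1711.

Liu, Y., Zou, C., Zhang, R. (2008). Empirical likelihood for the two-sample mean problem. {\em Statist. Probab. Lett.} 78, 548--556.

Owen, A.B. (1988). Empirical likelihood ratio confidence intervals for a single functional. {\em Biometrika} 75, 237--249.

Owen, A.B. (1990). Empirical likelihood ratio confidence regions. {\em Ann. Statist.} 18, 90--120.

Romano, J.P. (1990). On the behavior of randomization tests without a group invariance assumption. {\em J. Amer. Statist. Assoc.} 85, 686--692.

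Stein, E.M., Wainger, S. (2001). Oscillatory integrals related to Carleson's theorem. {\em Math. Res. Lett.} 8, 789--800.

Tsao, M., Wu, F. (2013). Empirical likelihood on the full parameter space. {\em Ann. Statist.} 41, 2176--2196.

Tsao, M., Wu, F. (2014). Two-sample extended empirical likelihood for estimating equations. arXiv:1412.7206.

Withers, C.S. (1983). Expansions for the distribution and quantiles of a regular functional of the empirical distribution with applications to nonparametric confidence intervals. {\em Ann. Statist.} 11, 577--587.

Wu, F., Tsao, M. (2013). Multivariate two-sample extended empirical likelihood. arXiv:1307.2297.
}

\end{document}
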